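# Tight size bounds for approximate Pareto sets of k-objective Max Cut and unconstrained submodular maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many solutions are needed to approximate the Pareto set of a maximization problem with a fixed number $k$ of objectives, when the bound may not depend on the instance. Bazgan, Gourvès and Monnot proved that $O(1/\varepsilon)$ solutions give the ratio $1-\varepsilon$ for two non-negative symmetric submodular objectives. We give a sufficient condition that applies to every $k$. For $k\ge3$ it yields $O(\varepsilon^{-(2k-4)})$ solutions for non-negative symmetric submodular objectives and $O(\varepsilon^{-(3k-6)})$ solutions without symmetry, either with no constraint or under a bisection constraint. Both bounds are optimal up to a factor depending on $k$, already for MAX CUT and MAX DICUT respectively. The condition also holds for MAX MATCHING with metric weights. For MAX CUT, a set of the above size with ratio $0.878-\varepsilon$ can be found in randomized polynomial time.

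## 1 Introduction

A combinatorial problem with several objectives may have exponentially many efficient solutions, whereas a decision maker can examine only a few. One therefore looks for a small $\rho$-approximate Pareto set, that is, a set in which every feasible solution is matched within a factor $\rho$ on all objectives at once.

For $k$ objectives with values between $2^{-M}$ and $2^M$, Papadimitriou and Yannakakis [15] showed that $O((M/\varepsilon)^{k-1})$ solutions achieve $\rho=1-\varepsilon$. This is tight in general (see [3]), so a number of solutions fixed in advance usually guarantees nothing. Bazgan, Gourvès and Monnot [2] found a condition on *biobjective* problems under which $O(1/\varepsilon)$ solutions suffice for every instance. It holds for non-negative symmetric submodular functions, and a weaker form holds for MAX MATCHING with metric weights. They asked for lower bounds, and for polynomial time algorithms with more than one solution.

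In this paper we obtain instance-independent bounds for any fixed number of objectives. The condition of [2], imposed on each pair of objectives, is not sufficient when $k=3$. We introduce a different one and verify it for all the problems to which Theorems 1 and 2 of [2] are applied, as well as for MAX BISECTION and for submodular functions that are not symmetric. For $k\ge3$, the worst-case number of solutions needed for the ratio $1-\varepsilon$ is as follows. Objectives are non-negative and hidden constants depend only on $k$.

| Problem | Number of solutions |
|---|---|
| MAX CUT, MAX SET SPLITTING, MAX BISECTION, symmetric submodular functions | $\Theta(\varepsilon^{-(2k-4)})$ |
| MAX DICUT, submodular functions | $\Theta(\varepsilon^{-(3k-6)})$ |
| MAX MATCHING with metric weights | $O(\varepsilon^{-(2k-4)}\log^{k-2}(1/\varepsilon))$ |

The submodular functions are maximized either over all subsets or over those containing half of the ground set. For $k=2$, the answer in the first two rows is $\Theta(1/\varepsilon)$. Thus the exponent $k-1$ that one might extrapolate from [2] fails for MAX CUT from $k=4$ on, and symmetry affects the exponent from $k=3$ on. Our construction also compresses any given approximate Pareto set to the stated size in polynomial time, at the cost of a factor $1-\varepsilon$.

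Several earlier results are related to ours. For biobjective MAX CUT, a single cut with ratio $0.439$ is computed in [1]. Bhangale, Kopparty and Sachdeva [6] approximate a prescribed vector of objective values for constraint satisfaction problems, and the ratio $0.878$ is reached for MAX CUT in [5]. It is also noted in [6] that a bounded number of random assignments gives a constant ratio, though not one close to 1. We borrow from [6] the idea of repairing an objective through a few heavy elements at little cost to the others. Compton et al. [9] remove the dependence on $M$ when the set of objective vectors is convex, which is not the case here. The algorithms of [4, 11] compete with the smallest approximate Pareto set of the given instance. We know of no earlier instance-independent bound for the problems in the table with $k\ge3$ and ratio arbitrarily close to 1.

Section 2 contains definitions and two elementary lemmas. The general theorem and its applications are in Section 3, and the lower bounds are in Section 4. Section 5 lists some open questions.

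## 2 Preliminaries on multiobjective approximation

An instance has a finite nonempty set $X$ of feasible solutions and a vector $w=(w_1,\dots,w_k)$ of non-negative objectives, all to be maximized. The integer $k\ge2$ is fixed. Vectors are compared coordinatewise, and $x^+=\max\{x,0\}$. A set $P\subseteq X$ *$\rho$-approximates* $Q\subseteq X$ if for every $S\in Q$ some $T\in P$ has $w(T)\ge\rho\,w(S)$. When $Q=X$, we call $P$ a *$\rho$-approximate Pareto set*.

The *scale* of $v>0$ is $\lfloor\log_2v\rfloor$, and $0$ has a scale of its own. The first lemma is a variant of known bounds on geometric sequences of subset sums (see [16]).

**Lemma 1** *Let $\Omega$ be a finite multiset of non-negative reals. The numbers $v>0$ satisfying $v\le2\sum_{\omega\in\Omega,\ \omega\le v}\omega$ have at most $4|\Omega|$ different scales.*

*Proof:* If such a number has scale $a$, then $\sum_{\omega<2^{a+1}}\min\{1,2^{1-a}\omega\}\ge1$. Add these inequalities over the scales that occur. For a fixed $\omega>0$, the numbers $2^{1-a}\omega$ with $\omega<2^{a+1}$ start below 4 and are halved each time $a$ increases. Hence $\omega$ contributes at most 4. □

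An *$r$-list* in a set $A$ is a list of $r$ subsets of $A$ that are either pairwise disjoint (possibly empty) or all equal to one singleton.

**Lemma 2** *Let $\varphi$ be non-negative, monotone and subadditive on the subsets of a finite set $A$. For every integer $r\ge1$ there is an $r$-list in $A$ whose members have value at least $\varphi(A)/(2r)$. It can be found with a number of evaluations polynomial in $|A|$ and $r$.*

*Proof:* Let $v=\varphi(A)/(2r)$. If a set with at most one element has value at least $v$, repeat it $r$ times. Otherwise, keep removing from $A$ an inclusion-minimal subset of value at least $v$. Each removed set has value less than $2v$ by subadditivity. If the process stopped before $r$ removals, we would have $\varphi(A)<2v(r-1)+v<\varphi(A)$. □

## 3 Approximation with a bounded number of solutions for k objectives

The condition used in [2] for two objectives is the following.

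(C) Whenever $0<\alpha\le1$, $w_2(S_1)<\alpha w_2(S_2)$ and $w_1(S_2)<\alpha w_1(S_1)$, some feasible $S_3$ has $w_i(S_3)>(1-\alpha)w_i(S_i)$ for $i=1,2$.

Theorem 1 of [2] states that, under (C), $p$ solutions achieve the ratio $\rho\in(0,1)$ defined by $\rho^p+\rho^{\lceil p/2\rceil}=1$. Two examples show the limits of this condition.

First, (C) implies no better ratio. Take the $p+1$ vectors $(\rho^t,\rho^{p-t})$, $0\le t\le p$. If $S_1$ and $S_2$ have indices $t$ and $t+d$, the premise of (C) gives $d\ge1$ and $\alpha>\rho^d$. The vector of index $t+\lfloor d/2\rfloor$ can serve as $S_3$, since $\rho^{\lceil d/2\rceil}\ge1-\rho^d$. No $p$ of these vectors achieve a ratio above $\rho$.

Second, let $0<\eta<1$ and take the vectors $(\eta,1,1)$ and $(1,\eta^t,\eta^{N-t})$, $0\le t\le N$. Each pair of objectives has a common optimum, and so satisfies (C). Yet any ratio above $\eta$ requires $N+1$ solutions.

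We use instead the following property, in which $\sigma\ge1$ is a function that does not depend on the instance.

**Property 1** *For every instance and every $m=2^h$ with $h\ge1$, there are non-negative vectors $\theta(0),\dots,\theta(h)$ and, for each feasible $S$, a vector $g(S)$ with $g(S)\ge w(S)$ and $g(S)\ge\theta(h)$, such that:*

*(a) for each feasible $S$, some feasible $T$ satisfies $w(T)\ge(1-\frac1m)g(S)$;*

*(b) for each $i$ and $s$, the values $g_i(S)$ that are at least $\theta_i(s)$ have at most $2^s\sigma(m)$ different scales;*

*(c) for each feasible $S$ and each $i$, there are feasible $T_0,\dots,T_h$ with $w(T_s)\ge\theta(s)$ and*
$$\sum_{s=0}^h2^s\,\bigl(w_i(S)-w_i(T_s)\bigr)^+\le w_i(S).$$

The property holds *polynomially* if each of these vectors and solutions can be computed in time polynomial in $m$ and the size of the instance.

Conditions (a) and (b) replace $w(S)$ by a target $g(S)$ that can almost be reached and whose coordinates have few scales. By (c), all objectives can be raised to the thresholds $\theta(s)$ with a relative loss of at most $2^{-s}$ on a chosen objective. Bounding the sum in (c), rather than each term, saves a logarithmic factor below.

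**Theorem 1** *If a $k$-objective problem $\Pi$ satisfies Property 1, then for every $m=2^h\ge4$ it admits a $(1-\frac2m)$-approximate Pareto set of size*
$$O\bigl((m^2\sigma(m))^{k-2}\bigr)\ \text{ if }k\ge3,\qquad O(m)\ \text{ if }k=2.$$
*The hidden constants depend only on $k$ and $\sigma(2)$.*

*Proof:* We approximate an arbitrary nonempty set $Q\subseteq X$. Divide each interval $[2^a,2^{a+1})$, $a\in\mathbb Z$, into $m$ half-open *cells* of equal length, and let $\{0\}$ be a cell. Two numbers in the same cell are within a factor $1-\frac1m$ of each other.

*Step 1: a coarse approximation.* Apply Property 1 with 2 in place of $m$, and group the members of $Q$ by the scales of the coordinates of their targets. By (b) there are at most $(2\sigma(2))^k$ groups. Apply (a) to one member of each group. The resulting set $P_0$ has size $O(1)$ and $\frac14$-approximates $Q$.

Discard every $S\in Q$ with $w(S)\le w(T)$ for some $T\in P_0$. For each remaining $S$, fix an index $i=i(S)$ such that $w_i(T)<w_i(S)\le4w_i(T)$ for some $T\in P_0$. There are only $O(m)$ possible cells for $w_{i(S)}(S)$.

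If $k=2$, group the remaining solutions by $i(S)$ and this cell. Adding to $P_0$ a member of each group that maximizes the other objective completes the proof. From now on $k\ge3$, and $\theta$ and $g$ refer to the parameter $m$.

*Step 2: restricting objective $i(S)$.* For each $i$, apply (c) to a member of $Q$ attaining $V_i=\max_{S\in Q}w_i(S)$. This gives solutions $T_{i,s}$ and numbers $\delta_{i,s}\ge0$ with
$$w(T_{i,s})\ge\theta(s),\qquad w_i(T_{i,s})\ge(1-\delta_{i,s})V_i,\qquad\sum_{s=0}^h2^s\delta_{i,s}\le1.$$
Put $\delta_{i,-1}=1$. Let $P_1$ be the set of these $O(\log m)$ solutions, and discard every $S$ with $w(S)\le w(T)$ for some $T\in P_1$.

Consider a remaining $S$ and let $i=i(S)$. Let $s$ be the least index such that $g_j(S)\ge\theta_j(s)$ for some $j\ne i$, and fix such a $j$. This index exists because $g(S)\ge\theta(h)$. We claim that, given $i$ and $s$, the number of possible cells for $w_i(S)$ is $O(1+m\delta_{i,s-1})$.

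If $\delta_{i,s-1}>\frac12$, the claim follows from Step 1. Otherwise $s\ge1$, and the minimality of $s$ shows that $T_{i,s-1}$ is better than $S$ on every objective other than $i$. Since $S$ was not discarded,
$$(1-\delta_{i,s-1})V_i<w_i(S)\le V_i.$$
Every cell meeting $[V_i/2,V_i]$ has length at least $V_i/(4m)$, which proves the claim.

*Step 3: selecting the solutions.* For each pair $(i,j)$ fix an index $\ell\notin\{i,j\}$. Group the remaining solutions by the triple $(i,j,s)$, the cell of $w_i(S)$, and the cells of $g_{j'}(S)$ for all $j'\notin\{i,\ell\}$. By (b), there are at most $2^sm\sigma(m)$ possible cells for $g_j(S)$, and at most $m^2\sigma(m)$ for each of the other $k-3$ coordinates. Moreover,
$$\sum_{s=0}^h2^s(1+m\delta_{i,s-1})\le2m+3m.$$
The number of groups is therefore
$$O(m)\cdot m\sigma(m)\cdot(m^2\sigma(m))^{k-3}=O\bigl((m^2\sigma(m))^{k-2}\bigr).$$

In each group choose $S^*$ maximizing $g_\ell$, and apply (a) to obtain $T$. Every $S$ in the group satisfies $g(S^*)\ge(1-\frac1m)w(S)$, so $w(T)\ge(1-\frac2m)w(S)$. These solutions, together with $P_0$ and $P_1$, form the required set. □

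When $Q$ is given as a list, the proof is an algorithm. This gives the following statement.

**Proposition 1** *Suppose that $\Pi$ satisfies Property 1 polynomially. From any $\rho$-approximate Pareto set $Q$ one can compute a $\rho(1-\frac2m)$-approximate Pareto set of the size given in Theorem 1, in time polynomial in $|Q|$, $m$ and the size of the instance.*

Sections 3.1 and 3.2 verify Property 1 for specific problems. In both, $K=48k^2$.

### 3.1 Max Submodular Function

In $k$-objective MAX SUBMODULAR FUNCTION, the feasible solutions are the subsets of a set $U$ of $n$ elements. Each objective $f$ is non-negative and satisfies $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$. In the *symmetric* case, also $f(A)=f(U\setminus A)$. In the *balanced* version, $n$ is even and only the sets of size $n/2$ are feasible. Everything in this section applies to both versions. For statements on running time, the objectives are assumed to be computable in polynomial time.

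We use Lemma 2.2 of Buchbinder, Feldman, Naor and Schwartz [7]: if $\psi$ is non-negative and submodular, and a random set $A$ contains each element with probability at most $p$, then $\mathbb E\,\psi(A)\ge(1-p)\psi(\emptyset)$. No independence is required.

**Lemma 3** *Let $f$ be non-negative and submodular. Let $S,T_1,\dots,T_N\subseteq U$ and $p_1,\dots,p_N\ge0$ satisfy $\sum_{t:\,e\in S\Delta T_t}p_t\le\eta$ for every $e\in U$. Then $\sum_tp_t(f(S)-f(T_t))^+\le2\eta f(S)$.*

*Proof:* Delete the indices with $f(T_t)\ge f(S)$. We may assume that the remaining weights have a positive sum, and rescale them and $\eta$ so that this sum is 1. They then define a random set $T$. Submodularity gives
$$f(S)-f(T)\le\bigl(f(S)-f(S\cup T)\bigr)+\bigl(f(S)-f(S\cap T)\bigr).$$
Apply the quoted lemma to $A\mapsto f(S\cup A)$ with $A=T\setminus S$, and to $A\mapsto f(S\setminus A)$ with $A=S\setminus T$. Each of the two terms has expectation at most $\eta f(S)$. □

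A *move* at a feasible set $S$ is a random set $D\subseteq U$. It *guarantees* $v$ on objective $j$ if $w_j(S\Delta D)\ge v$ in every outcome. The *load* of a family of moves $D_1,\dots,D_k$ is $\pi(e)=\sum_j\Pr[e\in D_j]$.

**Lemma 4** *With each family of independent moves $D_1,\dots,D_k$ at $S$ one can associate a random feasible solution $T$ so that the following hold.*

*(i) If the load is at most $\eta$ everywhere and $D_j$ guarantees $v$ on objective $j$, then $\mathbb E(v-w_j(T))^+\le6\eta v$.*

*(ii) If $T_0,\dots,T_h$ are associated with families at $S$ whose loads satisfy $\sum_s2^s\pi_s(e)\le\eta$ for all $e$, then $\sum_s2^s\,\mathbb E(w_i(S)-w_i(T_s))^+\le6\eta\,w_i(S)$ for every $i$.*

*Proof:* Let $D=\bigcup_jD_j$. Without the balance constraint, take $T=S\Delta D$. With it, order the larger of $S\Delta D$ and its complement cyclically, and restore balance by transferring a uniformly random interval of the required length. Given the moves, each element is transferred with probability at most $2|D|/n$.

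Thus $\Pr[e\in S\Delta T]\le\pi(e)+\frac2n\sum_{e'}\pi(e')$. For (ii), apply Lemma 3 to all outcomes of all the $T_s$, each weighted by $2^s$ times its probability. The total weight at any element is at most $3\eta$.

For (i), assume $v>0$, condition on $D_j$, and put $Y=S\Delta D_j$. By independence, each element lies in $Y\Delta T$ with conditional probability at most $\eta+\frac2n\mathbb E[\,|D|\mid D_j]$. Since $w_j(Y)\ge v$, Lemma 3 gives
$$\mathbb E\Bigl[\bigl(1-\tfrac{w_j(T)}{v}\bigr)^+\Bigm|D_j\Bigr]\le\mathbb E\Bigl[\bigl(1-\tfrac{w_j(T)}{w_j(Y)}\bigr)^+\Bigm|D_j\Bigr]\le2\eta+\tfrac4n\,\mathbb E[\,|D|\mid D_j].$$
Take expectations and use $\mathbb E|D|\le\eta n$. □

We now define the thresholds of one objective $f$. For disjoint $A,B\subseteq U$, let
$$\lambda(A,B)=\min\{f(Y):A\subseteq Y\subseteq U\setminus B\}.$$
For singletons, this quantity is used in [10] to approximate $f$ by a directed cut function. The function $\lambda$ is monotone in each argument. It is also subadditive in each argument: take the union of two minimizers for the first argument and their intersection for the second. Note that $f(S)=\lambda(S,U\setminus S)$. For $H\subseteq U$, let $R(H)$ be the maximum of $\lambda(A,B)$ over disjoint $A,B\subseteq U\setminus H$.

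**Lemma 5** *There are numbers $\theta(s)\ge0$, sets $H_0\subseteq H_1\subseteq\dots\subseteq U$ and random pairs $(A^s,B^s)$ of disjoint sets, for $s\ge0$, such that $\lambda(A^s,B^s)\ge2\theta(s)$ in every outcome and*
$$\sum_s2^s\Pr[e\in A^s\cup B^s]\le\frac2K\quad\text{for all }e\in U,\tag{1}$$
$$|H_s|=O(2^s),\qquad R(H_s)\le O(2^{6s})\,\theta(s).\tag{2}$$

*Proof:* Start with $F_1=\emptyset$. At step $t=1,2,\dots$, put $r=2t^2$ and choose disjoint $A,B\subseteq U\setminus F_t$ with $L=\lambda(A,B)\ge R(F_t)/3$. We define a random pair $(A_t,B_t)$ in two cases.

- Some $b\in B$ has $\lambda(A,\{b\})\ge L/(4r^2)$. Apply Lemma 2 to $\lambda(\cdot,\{b\})$ on $A$. Let $A_t$ be a uniform member of the list, and let $B_t=\{b\}$.
- There is no such $b$. Apply Lemma 2 to $\lambda(\cdot,B)$ on $A$, and let $A_t$ be a uniform member of the list. Then apply it to $\lambda(A_t,\cdot)$ on $B$, and let $B_t$ be a uniform member of this second list. The members of the second list have value at least $L/(4r^2)$. By monotonicity none is a singleton, so they are pairwise disjoint.

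In both cases,
$$\lambda(A_t,B_t)\ge v_t:=\frac{L}{8r^3}\ge\frac{R(F_t)}{192\,t^6}.$$
Call *exceptional* the element $b$ in the first case, and also the repeated element of the list in $A$, if there is one. Every other element lies in $A_t\cup B_t$ with probability at most $1/r$. Obtain $F_{t+1}$ by adding to $F_t$ the at most two exceptional elements. An element is exceptional at most once, so
$$\sum_t\Pr[e\in A_t\cup B_t]\le1+\sum_t\frac1{2t^2}\le2.$$

Let $I_s=\{K2^s+1,\dots,K2^{s+1}\}$. Define $(A^s,B^s)=(A_t,B_t)$ for a uniform $t\in I_s$, and put $\theta(s)=\frac12\min_{t\in I_s}v_t$ and $H_s=F_{K2^{s+1}}$. The sets $I_s$ are disjoint and $|I_s|=K2^s$, which gives (1). For $t\in I_s$ we have $R(H_s)\le R(F_t)\le192\,t^6v_t$, which gives (2). □

Goemans, Gupta and Jaillet [13] showed that a geometrically increasing sequence of values of a non-negative submodular function has length $O(n^2)$. Part (b) of the next proof gives a similar bound for the targets, with $m$ in place of $n$.

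**Lemma 6** *$k$-objective* MAX SUBMODULAR FUNCTION *satisfies Property 1 polynomially with $\sigma(m)=O(m)$, and with $\sigma(m)=O(1)$ in the symmetric case.*

*Proof:* Apply Lemma 5 to each objective. We omit the index of the objective when only one objective $f$ is involved. At any feasible $S$, the move
$$D^s=(A^s\setminus S)\cup(B^s\cap S)$$
guarantees $2\theta(s)$.

*The targets.* In the symmetric case, put $g(S)=\max\{f(S),\theta(h)\}$.

In the general case, let $M=Km$. For each $c\in H_h$, consider the functions $\varphi_c^+=\lambda(\{c\},\cdot)$ and $\varphi_c^-=\lambda(\cdot,\{c\})$ on the subsets of $U\setminus\{c\}$. For each such function $\varphi$, let $N_\varphi$ consist of the $M$ elements $e\neq c$ with the largest values $\varphi(\{e\})$, or of all of them if there are fewer. Put
$$\mu_\varphi=\frac{\varphi\bigl(U\setminus(N_\varphi\cup\{c\})\bigr)}{2M}.$$
There are $M$ pairwise disjoint sets of $\varphi$-value at least $\mu_\varphi$. Indeed, apply Lemma 2 to $U\setminus(N_\varphi\cup\{c\})$. If it returns a repeated singleton, use the $M$ singletons of $N_\varphi$ instead. Let $C_\varphi$ be a uniform choice among these $M$ sets.

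Say that $\varphi_c^+$ is *active* at $S$ if $c\in S$, and that $\varphi_c^-$ is active if $c\notin S$. In the first case the move $C_\varphi\cap S$ guarantees $\mu_\varphi$, because the resulting set contains $c$ and avoids $C_\varphi$. In the second case the move $C_\varphi\setminus S$ does, because the resulting set contains $C_\varphi$ and avoids $c$. Let $g(S)$ be the maximum of $f(S)$, $\theta(h)$ and the numbers $\mu_\varphi$ with $\varphi$ active.

*Condition (a).* Each $g_j(S)$ is guaranteed by the empty move, by $D^h$, or by one of the moves just described. By (1) and the choice of $M$, this move contains any given element with probability at most $2/(Km)$. Combine the $k$ moves, chosen independently, by Lemma 4. Then
$$\mathbb E\sum_{j:\,g_j(S)>0}\Bigl(1-\frac{w_j(T)}{g_j(S)}\Bigr)^+\le\frac{12k^2}{Km}\le\frac1m,$$
so some outcome satisfies (a).

*Condition (c).* For each $s$, combine independent moves $D^s$ of the $k$ objectives into a random solution $T_s$. By (1), the loads satisfy $\sum_s2^s\pi_s(e)\le2k/K$. Lemma 4(i) and Markov's inequality give
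$$\Pr[w_j(T_s)<\theta_j(s)]\le\frac{24k}{K}=\frac1{2k}.$$
Hence $w(T_s)\ge\theta(s)$ with probability at least $\frac12$. Among the outcomes in this event, choose one maximizing $w_i$. Its loss $(w_i(S)-w_i(T_s))^+$ is at most twice the expected loss. By Lemma 4(ii), the sum in (c) is at most $(24k/K)\,w_i(S)\le w_i(S)$.

*Condition (b).* Fix $s\le h$, and write $H=H_s$ and $R=R(H)$. By (2), the numbers in $[\theta(s),2R]$ have $O(s+1)$ scales. When $g(S)\ne f(S)$, the target takes one of $O(m)$ values, and a single value in the symmetric case. It remains to count the scales of the numbers $v=g(S)=f(S)>2R$.

In the general case, subadditivity and monotonicity of $\lambda$ give
$$v=\lambda(S,U\setminus S)\le R+\sum_{c\in H\cap S}\varphi_c^+(U\setminus S)+\sum_{c\in H\setminus S}\varphi_c^-(S).$$
Each term of the two sums has the form $\varphi(Y)$, where $\varphi$ is active and $\varphi(Y)\le v$. Furthermore,
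$$\varphi(Y)\le2M\mu_\varphi+\sum_{e\in Y\cap N_\varphi}\varphi(\{e\}),$$
where $\mu_\varphi\le g(S)=v$ and $\varphi(\{e\})\le\varphi(Y)\le v$. Form a multiset $\Omega$ by taking, for each of the $2|H|$ functions $\varphi=\varphi_c^\pm$ with $c\in H$, the numbers $\varphi(\{e\})$ for $e\in N_\varphi$ and $2M$ copies of $\mu_\varphi$. This multiset does not depend on $S$, and $R<v/2$ implies $v\le2\sum_{\omega\in\Omega,\,\omega\le v}\omega$. Since $|\Omega|\le6M|H|$, Lemma 1 gives $O(2^sm)$ scales.

In the symmetric case we use the triangle inequality observed in [2]:
$$f(A\Delta B)\le f(A\setminus B)+f(B\setminus A)\le f(A)+f(B).$$
The second inequality follows from symmetry and from submodularity applied to $A$ and $U\setminus B$. By the definition of $R$, some set $Y$ agrees with $S$ outside $H$ and has $f(Y)\le R$. Then $S'=S\Delta Y$ is a subset of $H$ and $|f(S')-v|\le R<v/2$. So the scales of $v$ and $f(S')$ differ by at most one.

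View the subsets of $H$ as a vector space under $\Delta$. Choose a basis $Z_1,\dots,Z_{|H|}$ in which each $Z_t$ minimizes $f$ outside the span of its predecessors. A nonempty $S'\subseteq H$ lies outside the span of the predecessors of each $Z_t$ in its expansion. Hence $f(S')$ is at least each of these values $f(Z_t)$, and it is at most their sum. Lemma 1 gives $O(|H|+1)=O(2^s)$ scales.

*Running time.* The function $\lambda$ is evaluated by submodular minimization [14]. The number $R(F)$ is the maximum of the non-negative submodular function $A\mapsto\min_{C\subseteq F}f(A\cup C)$ on the subsets of $U\setminus F$. The pair $(A,B)$ in Lemma 5 is therefore provided by the deterministic $\frac13$-approximation for unconstrained non-negative submodular maximization [8]. Only $O(m)$ steps of that lemma are needed. As $k$ is fixed, every random object above has a number of outcomes polynomial in $n$ and $m$, and we can enumerate them. □

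Theorem 1 with $m=\Theta(1/\varepsilon)$ now gives the main upper bounds.

**Corollary 1** *For $k\ge3$, $k$-objective* MAX SUBMODULAR FUNCTION *and its balanced version admit a $(1-\varepsilon)$-approximate Pareto set with*

*(i) $O(\varepsilon^{-(2k-4)})$ solutions in the symmetric case;*

*(ii) $O(\varepsilon^{-(3k-6)})$ solutions in general.*

*For $k=2$, $O(1/\varepsilon)$ solutions suffice in both cases.*

**Special cases.** All weights below are non-negative. In MAX CUT, the value of $S$ is the weight of the edges with exactly one end in $S$. MAX BISECTION is its balanced version, and MAX SET SPLITTING is its extension to hypergraphs. In MAX PARTITION, the value is the smaller of the weights of $S$ and $U\setminus S$. These four problems fall under (i). MAX DICUT, where the value is the weight of the arcs leaving $S$, falls under (ii).

**Corollary 2** *For every $\varepsilon>0$, a $(0.878-\varepsilon)$-approximate Pareto set of $k$-objective* MAX CUT *can be computed in randomized polynomial time, with $O(\varepsilon^{-(2k-4)})$ cuts if $k\ge3$ and $O(1/\varepsilon)$ cuts if $k=2$.*

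*Proof:* Normalize each nonzero objective to total weight 1. After adding isolated vertices, we may assume that all nonzero weights are at least $\exp(-n^2)$. Given $k$ values that some cut attains or exceeds simultaneously, the algorithm of [5, Theorem 1] then finds in polynomial time a cut attaining $0.878$ times each of them. Run it, with repetitions to make failure unlikely, on the polynomially many vectors whose coordinates are 0 or powers of $1-\varepsilon/2$ in $[\frac12\exp(-n^2),1]$. The outputs form a $0.878(1-\varepsilon/2)$-approximate Pareto set. Apply Proposition 1 with the least power of two $m\ge4/\varepsilon$. □

### 3.2 Max Matching

An instance of MAX MATCHING is *metric* if the graph is a disjoint union of cliques and each of the $k$ non-negative weight functions satisfies the triangle inequality in each clique. These are the instances considered in [2]. Some restriction is needed, because the edges of a star can carry any finite set of objective vectors.

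**Lemma 7** *On metric instances, $k$-objective* MAX MATCHING *satisfies Property 1 polynomially with $\sigma(m)=O(\log m)$.*

*Proof:* A move at a matching $S$ is now a random matching $D$. It guarantees $v$ on objective $j$ if $w_j(D)\ge v$ in every outcome. In addition, the empty move guarantees $w_j(S)$. The load $\pi(u)$ of a vertex $u$ is the sum of the probabilities that the moves cover $u$.

Given independent moves $D_1,\dots,D_k$, form a matching $T$ from the edges of $S$ that meet no move and the edges of each $D_j$ that meet no other move. An edge $uu'$ of $S$ is lost with probability at most $\pi(u)+\pi(u')$. Conditionally on $D_j$, the same bound holds for an edge of $D_j$. Summing over edges proves both statements of Lemma 4, with 2 in place of 6.

For an objective $f$, let $R(F)$ be the maximum weight of a matching avoiding the vertex set $F$. We repeat the construction of Lemma 5. At step $t$, apply Lemma 2 with $r=2t^2$ to the edge set of a matching attaining $R(F_t)$, and choose a uniform member of the list. It has weight at least $v_t=R(F_t)/(4t^2)$. If the list repeats an edge, the two ends of that edge are exceptional. Every other vertex is covered with probability at most $1/r$.

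Defining $I_s$, $\theta(s)$ and $H_s$ as before, we obtain moves $D^s$ that guarantee $2\theta(s)$. Their vertex sets satisfy (1), and (2) holds. With $g(S)=\max\{f(S),\theta(h)\}$, the proofs of (a) and (c) in Lemma 6 apply unchanged. All steps take polynomial time [12].

For (b), write $H=H_s$ and $R=R(H)$. The numbers in $[\theta(s),(2|H|+1)R]$, together with $\theta(h)$, have $O(s+1)$ scales. Suppose that $v=f(S)>(2|H|+1)R$, and let $e$ be a heaviest edge of $S$ meeting $H$. Since $v\le R+|H|f(e)$, we have
$$2R<f(e)\le v\le(|H|+1)f(e).$$
Extend $H$ to a set $H'$ by adding one vertex outside $H$, when there is one, from each clique meeting $H$. Every edge avoiding $H$ has weight at most $R$. By the triangle inequality, some edge $e'$ inside $H'$ therefore satisfies $|f(e')-f(e)|\le R$. The scales of $v$ and $f(e')$ thus differ by $O(\log(|H|+2))$.

Take a minimum spanning forest of the graph induced by $H'$. The weight $f(e')$ is at least the weight of each edge on the forest path joining the ends of $e'$, and at most their sum. By Lemma 1, there are $O(|H|+1)$ possible scales for $f(e')$. This leaves $O(2^s\log m)$ possible scales for $v$. □

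Theorem 1, Proposition 1 and the randomized approximation scheme for multiobjective matching of [15] give the following.

**Corollary 3** *For $k\ge3$, metric $k$-objective* MAX MATCHING *admits a $(1-\varepsilon)$-approximate Pareto set with $O(\varepsilon^{-(2k-4)}\log^{k-2}(1/\varepsilon))$ solutions, computable in randomized polynomial time.*

## 4 Lower bounds on the number of solutions

We show that Corollary 1 is optimal. For $k=2$, take an edge $oo'$ of weights $(q,q)$ and $q$ further vertices. Join each of them to $o$ with weights $(1,0)$ and to $o'$ with weights $(0,1)$. The cuts separating $o$ from $o'$ have values $(q+t,2q-t)$, $0\le t\le q$, and all other cuts have values at most $(q,q)$. For $\varepsilon<1/(2q)$ one therefore needs $q+1$ cuts, which gives the bound $\Omega(1/\varepsilon)$.

For $k\ge3$, we use the first objective to enforce the computation of a circuit with $O(1/\varepsilon)$ gates. The other objectives read their values from its output wires.

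**Theorem 2** *Let $k\ge3$ and let $\varepsilon>0$ be sufficiently small. There is an instance of $k$-objective* MAX CUT *(resp.* MAX DICUT*) in which every $(1-\varepsilon)$-approximate Pareto set has $\Omega(\varepsilon^{-(2k-4)})$ (resp. $\Omega(\varepsilon^{-(3k-6)})$) solutions. The same bounds hold for the balanced versions.*

*Proof:* Let $q=2^b$, and let $d=2$ for MAX CUT and $d=3$ for MAX DICUT. Write each integer $0\le\tau<q^d$ as $\tau=u+eq+zq^2$ with $0\le u,e,z<q$, so that $z=0$ when $d=2$. Put $a(\tau)=(q+u)2^{e+zq}$. Then
$$a(\tau-1)\le\Bigl(1-\frac1{2q}\Bigr)a(\tau)\qquad(1\le\tau<q^d).\tag{3}$$
By the pigeonhole principle, there is a value $\Sigma$ such that the set $Z$ of tuples $(\tau_2,\dots,\tau_k)$ with sum $\Sigma$ has at least $q^{d(k-2)}/(k-1)$ members.

*The circuit.* The inputs are the binary digits of $\tau_2,\dots,\tau_k$, and hence those of the corresponding $u_j,e_j,z_j$. The outputs are:

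- a wire $x$, equal to 0 exactly when $\sum_j\tau_j=\Sigma$;
- wires $y_{j,t}$, $0\le t<2q$, carrying the complemented binary digits of $(q+u_j)2^{e_j}$;
- if $d=3$, wires $x_{j,t}$, $0\le t<q$, carrying the binary digits of $2^{z_j}$.

The wire $x$ needs $O(b)$ gates. To compute $(q+u_j)2^{e_j}$, start from $q+u_j$ and, for $t=0,\dots,b-1$, shift by $2^t$ places if digit $t$ of $e_j$ is 1. After stage $t$ the number has at most $b+2^{t+1}$ digits, so this stage needs $O(b+2^t)$ gates. The number $2^{z_j}$ is computed in the same way. The whole circuit can thus be built from $N=O(q)$ NOR gates.

*The graph for* MAX CUT. There is a vertex for each wire and one more vertex $o$. In a cut, a wire has value 1 if it is on the same side as $o$, and 0 otherwise. Weights that are not specified are zero, and weights given to the same edge are added.

For a gate with inputs $\alpha,\beta$ and output $\gamma$, give $o,\alpha,\beta,\gamma$ the masses $1,1,1,2$. Join each two of them by an edge whose $w_1$-weight is the product of their masses, omitting the loop if $\alpha$ and $\beta$ are the same wire. If $t$ is the mass on the side of $o$, these edges contribute $t(5-t)$. This equals 6 when $t\in\{2,3\}$ and is smaller otherwise. In terms of wire values, $t=1+\alpha+\beta+2\gamma$, so $t\in\{2,3\}$ exactly when $\gamma=\mathrm{NOR}(\alpha,\beta)$.

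Add the edge $ox$ with $w_1$-weight 1. Then $w_1$ is an integer not exceeding $W=6N+1$. It equals $W$ exactly when the wires carry a correct computation on a tuple of $Z$. For $j\ge2$, give the edge $oy_{j,t}$ the $w_j$-weight $2^t$. A cut with $w_1=W$ then has $w_j=a(\tau_j)$.

*The graph for* MAX DICUT. Replace each gate edge by two opposite arcs of the same weight, and replace $ox$ by the arc from $o$ to $x$. Now $w_1(S)=W$ also forces $o\in S$, so the wires of value 1 are those in $S$. For $j\ge2$, define $w_j$ by giving the arc from $x_{j,t}$ to $y_{j,t'}$ the weight $2^{tq+t'}$. Again $w_j(S)=a(\tau_j)$ whenever $w_1(S)=W$.

*Counting.* Since $W=O(q)$, we can choose $q=\Theta(1/\varepsilon)$ with $\varepsilon\max\{W,2q\}<1$. Each tuple $\tau\in Z$ gives a solution of value $(W,a(\tau_2),\dots,a(\tau_k))$. Any solution that $(1-\varepsilon)$-approximates it has $w_1>W-1$, and so encodes a tuple $\tau'\in Z$. By (3), $\tau'_j\ge\tau_j$ for all $j$. The two tuples have the same sum, hence $\tau'=\tau$. At least $|Z|=\Omega(\varepsilon^{-d(k-2)})$ solutions are therefore needed.

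For the balanced versions, double the number of vertices by adding isolated ones. Every cut then extends to a balanced cut of the same value. □

Corollary 1 and Theorem 2 determine the order of the best accuracy for a given number of solutions.

**Corollary 4** *Fix $k\ge3$. As $p\to\infty$, the supremum of the ratios that $p$ solutions can achieve on every instance is*

*(i) $1-\Theta(p^{-1/(2k-4)})$ for* MAX CUT, MAX SET SPLITTING, MAX BISECTION *and symmetric* MAX SUBMODULAR FUNCTION*;*

*(ii) $1-\Theta(p^{-1/(3k-6)})$ for* MAX DICUT *and* MAX SUBMODULAR FUNCTION.

## 5 Conclusion

For any fixed number of non-negative submodular objectives, with no constraint or with a bisection constraint, the Pareto set can be approximated arbitrarily well by a number of solutions independent of the instance. We have determined this number up to a factor depending on $k$, both with and without symmetry.

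We have not optimized the dependence on $k$, and our bounds say little when the number of solutions is very small. For metric MAX MATCHING and for MAX PARTITION we prove only upper bounds, and the right exponents remain open. It would also be interesting to know which other constraints preserve Property 1.
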